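\documentclass[reqno, 11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Effective dynamics for high-dimensional SGD: \\ A short proof by Lindeberg replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

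\begin{abstract}
We give a short proof of the theorem of Ben Arous, Gheissari and Jagannath that summary statistics of stochastic gradient descent (SGD) converge, as the dimension grows, to the solution of an ODE or SDE. We replace the steps of the algorithm by Gaussian steps, one at a time. The test functions come from a backward recursion that treats a functional of the whole trajectory at once, and Gronwall's inequality finishes the argument. When the square root of the effective volatility is locally Lipschitz, as the original proof requires, this uses no tightness, no martingale problem and no stopping of the algorithm. A brief supplement covers every limit equation that is unique in law, and an example shows that the conclusion can fail without uniqueness.
\end{abstract}

\maketitle

\part{Introduction and main results}

\section{Introduction}

Most large statistical models are fitted by some form of stochastic gradient descent (SGD), an algorithm that goes back to Robbins and Monro~\cite{RM}. When the dimension is fixed and the step-size is small, its trajectory follows the gradient flow of the population loss. When the dimension grows as the step-size shrinks, one follows instead a few functions of the iterates, called summary statistics. Closed equations for these have been found in many models, from teacher--student networks~\cite{SS} to generalized linear and multi-index models~\cite{CPPS}.

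Ben Arous, Gheissari and Jagannath~\cite[Theorem 2.3]{BGJ} proved a limit theorem that is not tied to a model. If the summary statistics obey certain local bounds, and their drift and covariance are asymptotically functions of the statistics themselves, then their trajectories converge to a possibly degenerate diffusion, the \emph{effective dynamics}. The theorem has since been applied to spectral alignment~\cite{BGHJ} and universality~\cite{GJ}, and extended to momentum and adaptive step-sizes~\cite{JJS}.

The proof in~\cite{BGJ} is by compactness. It stops the algorithm, splits the statistics into previsible and martingale parts, and obtains tightness from Burkholder's inequality and Kolmogorov's criterion. It then computes the bracket of each limit point, and concludes with the uniqueness and localization theorems for martingale problems~\cite{SV}. One can shorten this by quoting a general diffusion approximation theorem, such as~\cite[Theorem 7.4.1]{EK}, but the same steps are then inside the citation. We know of no earlier proof by another route.

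Here we compare expectations directly. Taylor's formula shows that a smooth function cannot distinguish one step of SGD from one Gaussian step (Lemma~\ref{lem:step}). A backward recursion turns this into an inequality between whole trajectories of SGD and of a slightly perturbed Euler scheme (Lemma~\ref{lem:path}). By Gronwall's inequality, every such scheme is close to the effective dynamics.

The replacement of one step at a time is Lindeberg's~\cite{Lin}. Arguments of this type for the invariance principle for sums were developed by Sakhanenko~\cite{Sak}. Maximizing over small perturbations and then mollifying is Krylov's method of ``shaking the coefficients''~\cite{Kry00}. The closest argument known to us is~\cite{Kry20}, which mollifies a discrete Bellman recursion to obtain a rate in Peng's central limit theorem for functions of the terminal value. Discrete recursions for path-dependent payoffs appear in, e.g.,~\cite{Tan}. Our addition is to evaluate the path functional itself at the shaken points. The method then gives convergence on path space, and localization comes at no cost.

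\section{Main result}

We work in the setting of~\cite{BGJ}. For each $n$, let $Y_1,Y_2,\ldots$ be independent samples from a law $P_n$ on $\R^{d_n}$, and let $L_n:\R^{p_n}\times\R^{d_n}\to\R$ be a loss. Online SGD with step-size $\delta_n\to0$ is the chain
\[
X_\ell=X_{\ell-1}-\delta_n\nabla L_n(X_{\ell-1},Y_\ell)\,,
\]
where $X_0\sim\mu_n$ is independent of the samples. Put $\Phi(x)=\E L_n(x,Y)$ and $H=L_n-\Phi$. As in~\cite{BGJ}, the gradient noise $\nabla H(x)$ is centered, and $V(x)=\E[\nabla H\otimes\nabla H]$ denotes its covariance. The summary statistics are $C^3$ maps $\bu_n=(u^n_1,\ldots,u^n_k):\R^{p_n}\to\R^k$, with $k$ fixed and with Jacobian $J_n$.

The two hypotheses below are stated in~\cite{BGJ} along an exhaustion of $\R^k$ by compact sets. Every ball lies in a member of the exhaustion, so we may use balls.

\begin{defn}\label{def:loc}
We call $(\bu_n,L_n,P_n)$ \textbf{$\delta_n$-localizable} if, for each $R>0$, the following hold uniformly over $i\le k$ and $\{x:|\bu_n(x)|\le R\}$:
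\begin{enumerate}
\item $\|\nabla^2u^n_i\|_{\op}=O(\delta_n^{-1/2})$ and $\|\nabla^3u^n_i\|_{\op}=O(1)$;
\smallskip
\item $|\nabla\Phi|=O(1)$ and $\E|\nabla H|^8=O(\delta_n^{-4})$;
\smallskip
\item $\E\langle\nabla H,\nabla u^n_i\rangle^4=O(\delta_n^{-2})$ and $\E\langle\nabla^2u^n_i,\nabla H\otimes\nabla H-V\rangle^2=o(\delta_n^{-3})$.
\end{enumerate}
\end{defn}

Write $\cA_n=\langle\nabla\Phi,\nabla\rangle$ and $\cL_n=\frac12\langle V,\nabla^2\rangle$.

\begin{defn}\label{def:close}
A $\delta_n$-localizable family is \textbf{asymptotically closable}, with effective drift $\bh$ and effective volatility $\bS$, if $\bh:\R^k\to\R^k$ and $\bS:\R^k\to\R^{k\times k}$ are locally Lipschitz, $\bS$ is positive semidefinite, and, uniformly on the same sets,
\begin{equation}\label{eq:close}
(-\cA_n+\delta_n\cL_n)\bu_n=\bh(\bu_n)+o(1)\,,\qquad \delta_nJ_nVJ_n^T=\bS(\bu_n)+o(1)\,.
\end{equation}
\end{defn}

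Let $(\bu_n(t))_{t\ge0}$ be the piecewise linear path that equals $\bu_n(X_\ell)$ at time $\ell\delta_n$.

\begin{thm}\label{thm:main}
Assume that $\bu_n$ is asymptotically closable and that the law of $\bu_n(X_0)$ tends weakly to $\nu$. Let $(\bu_t)_{t\ge0}$ be a solution of
\begin{equation}\label{eq:sde}
d\bu_t=\bh(\bu_t)\,dt+\sqrt{\bS(\bu_t)}\,d\bB_t\,,\qquad \bu_0\sim\nu\,,
\end{equation}
with $\bB$ a standard $k$-dimensional Brownian motion. Assume that this solution is unique, in that
\begin{enumerate}
\item[(a)] $\sqrt{\bS}$ is locally Lipschitz, or, more generally,
\item[(b)] every weak solution of~\eqref{eq:sde}, run up to its explosion time, has the law of $\bu$.
\end{enumerate}
Then $(\bu_n(t))_t$ converges weakly to $(\bu_t)_t$ in $C([0,\infty);\R^k)$.
\end{thm}

We prove case (a) in Section~\ref{sec:proof}. Case (b) changes only the last step, and is treated in Section~\ref{sec:weak}.

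\begin{rem}\label{rem:unique}
The statement in~\cite{BGJ} treats the solution of~\eqref{eq:sde} as global and unique, and its proof obtains uniqueness from (a). Thus (a) is the case proved there, while (b) covers every case in which the limit is well defined. The Lipschitz condition on $\bS$ itself does not give uniqueness, and is not enough for convergence: see Proposition~\ref{prop:example}.
\end{rem}

\subsection{Comparison to the usual Lindeberg argument}

To apply Lindeberg's method to a functional $F$ of the path, one would normally test against the conditional expectation of $F$ under the Gaussian dynamics, given the path so far. This function need not be smooth, because $F$ and the coefficients are only Lipschitz and the noise may be degenerate. Mollifying it destroys its martingale property, because translations do not commute with the dynamics.

We therefore split the current state into two variables. One, $y$, accumulates the increments. The other, $z$, is the point at which the coefficients are evaluated and which is recorded in the path. We allow any $z$ near $y$ and take the best choice. A small translation of $y$ is then harmless, since the old $z$ is still allowed. Mollifying in $y$ thus leaves a supermartingale inequality, namely~\eqref{eq:super} below, and one inequality is all that weak convergence requires.

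\part{An example}

\section{A Lipschitz volatility without a limit}\label{sec:example}

\subsection{Model and background}
In several dimensions, a diffusion coefficient that vanishes at the origin like $|u|^{1/2}$ may let a solution either stay there or leave. Examples of this kind go back to Watanabe and Yamada~\cite{WY}. To realize one by SGD, take $k=4$, $p_n=d_n=n+4$, $\delta_n=1/n$ and standard Gaussian data. Let $u=\bu_n(x)$ and $Y'$ be the first four coordinates of $x$ and $Y$, and set
\[
L_n(x,Y)=\delta_n^{-1/2}\,|u|^{1/2}\langle u,Y'\rangle\,.
\]

\subsection{Analysis}
This model meets Definitions~\ref{def:loc} and~\ref{def:close}, but its behavior depends on the initialization through more than $\nu$.

\begin{prop}\label{prop:example}
These statistics are asymptotically closable, with $\bh=0$ and the Lipschitz volatility $\bS(u)=|u|I+\frac54uu^T/|u|$, where $\bS(0)=0$. There are deterministic initializations with $\bu_n(X_0)\to0$ for which $\bu_n(1)$ does not converge in law.
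\end{prop}

\part{Proofs}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection*{Notation and a reduction}
We write $\delta=\delta_n\le1$, $\|\cdot\|_q$ for the $L^q$ norm of a random vector, and $\|f\|_{C^3}=\max_{0\le j\le3}\sup\|\nabla^jf\|_{\op}$. Implicit constants may depend on $T$, $R$ and the hypotheses, but not on $n$, $\ell$ or $\eps$.

Fix $T,R>0$ and a $1$-Lipschitz function $F:C([0,T];\R^k)\to[-1,1]$ such that $F(\omega)=0$ whenever $\|\omega\|_\infty\ge R$. It is enough to prove that
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\E F(\bu_n)\le\E F(\bu)\,.
\end{equation}
Indeed, if $O$ is open, then $F_m=\min\{1,\,m\operatorname{dist}(\cdot,O^c),\,(m-\|\cdot\|_\infty)_+\}$ increases to $\mathbf 1_O$. Applying~\eqref{eq:goal} to $-F_m/m$ and letting $m\to\infty$ gives $\liminf\PP(\bu_n\in O)\ge\PP(\bu\in O)$. This is weak convergence on $[0,T]$, and $T$ is arbitrary.

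Let $N=\lceil T/\delta\rceil$. We evaluate $F$ on a sequence $(z_\ell)$ through the piecewise linear path that equals $z_\ell$ at time $\ell\delta$, so only $z_0,\ldots,z_N$ matter. Let $\bh_R$ and $\sigma_R$ be the compositions of $\bh$ and $\sqrt{\bS}$ with the nearest-point projection onto $\{|z|\le R\}$. They are bounded and uniformly continuous, and in case (a) they are Lipschitz. Let $(\cF_t)$ be the filtration on which~\eqref{eq:sde} is solved, and define the Gaussian steps
\[
\Gamma_\ell(z)=\delta\,\bh_R(z)+\sigma_R(z)\big(\bB_{(\ell+1)\delta}-\bB_{\ell\delta}\big)\,.
\]

\subsection{Replacing one step}

\begin{lem}\label{lem:step}
There is a sequence $\gamma_n\to0$ such that, whenever $z=\bu_n(x)$ has $|z|\le R$ and $f\in C^3(\R^k)$,
\begin{equation}\label{eq:step}
\big|\E f\big(\bu_n(x-\delta\nabla L_n(x,Y))\big)-\E f\big(z+\Gamma_\ell(z)\big)\big|\le\delta\gamma_n\|f\|_{C^3}\,.
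\end{equation}
\end{lem}

\begin{proof}
All estimates are uniform in $x$. Let $\zeta=-\delta(\nabla\Phi+\nabla H)$ be the step, and let
\[
Q=Q_1+Q_2\,,\qquad Q_1=J_n\zeta\,,\qquad Q_2=\tfrac12\nabla^2\bu_n(\zeta,\zeta)\,,
\]
with derivatives taken at $x$. Items (1) and (2) of Definition~\ref{def:loc} show that $\|\zeta\|_6$ and $\|Q_2\|_3$ are $O(\delta^{1/2})$. Moreover,
\begin{align*}
\E Q&=\delta(-\cA_n+\delta\cL_n)\bu_n+\tfrac12\delta^2\nabla^2\bu_n(\nabla\Phi,\nabla\Phi)\,,\\
Q_1-\E Q_1&=-\delta J_n\nabla H\,,\\
Q_2-\E Q_2&=\delta^2\nabla^2\bu_n(\nabla\Phi,\nabla H)+\tfrac12\delta^2\langle\nabla^2\bu_n,\nabla H\otimes\nabla H-V\rangle\,.
\end{align*}
By~\eqref{eq:close} and (1)--(3), the first line is $\delta\bh(z)+o(\delta)$. The second has covariance $\delta\bS(z)+o(\delta)$ and $L^3$ norm $O(\delta^{1/2})$. The third has $L^2$ norm $O(\delta)+o(\delta^{1/2})$. Since $\E Q_1=\E Q-\E Q_2=O(\delta^{1/2})$, we get $\|Q_1\|_3=O(\delta^{1/2})$ and
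\[
\E Q=\delta\bh(z)+o(\delta)\,,\qquad\E[Q\otimes Q]=\delta\bS(z)+o(\delta)\,,\qquad\E|Q|^3=O(\delta^{3/2})\,.
\]
The vector $\Gamma_\ell(z)$ satisfies the same three relations. Expanding $f$ to second order at $z$ therefore gives $|\E f(z+Q)-\E f(z+\Gamma_\ell(z))|\le o(\delta)\|f\|_{C^3}$.

It remains to compare $z+Q$ with $\bu_n(x+\zeta)$. Let $s\in[0,1]$ be maximal such that $|\bu_n(x+t\zeta)-z|\le1$ for all $t\in[0,s]$. Taylor's formula and item (1) at radius $R+1$ give a constant $M$ with
\[
|\bu_n(x+s\zeta)-z-sQ_1-s^2Q_2|\le M|\zeta|^3\,.
\]
On the event $|Q_1|+|Q_2|+M|\zeta|^3<1$, this gives $|\bu_n(x+s\zeta)-z|<1$, which forces $s=1$. By Markov's inequality the event fails with probability $O(\delta^{3/2})$. Hence $\E|f(\bu_n(x+\zeta))-f(z+Q)|\lesssim\delta^{3/2}\|f\|_{C^3}$.
\end{proof}

\subsection{Replacing the trajectory}
Call $(Z_\ell)_{\ell\ge0}$ an \emph{$\eps$-Euler scheme} if each $Z_\ell$ is $\cF_{\ell\delta}$-measurable and
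\begin{equation}\label{eq:euler}
\Big|Z_\ell-\bu_0-\sum_{j<\ell}\Gamma_j(Z_j)\Big|\le\eps\,.
\end{equation}

\begin{lem}\label{lem:path}
For each $\eps\in(0,1)$ there are $\eps$-Euler schemes $Z^n$ with $\E F(\bu_n)\le\E F(Z^n)+o(1)$ as $n\to\infty$.
\end{lem}

\begin{proof}
Let $D=\{a\in\R^k:|a|\le\eps/2\}$ and $z_{<\ell}=(z_0,\ldots,z_{\ell-1})$. Set $v_{N+1}(z_{\le N};y)=F(z_{\le N})$ for all $y\in\R^k$, and for $\ell=N,\ldots,0$ define
\begin{equation}\label{eq:bellman}
v_\ell(z_{<\ell};y)=\max_{z_\ell\in y+D}\E\,v_{\ell+1}\big(z_{\le\ell};\,y+\Gamma_\ell(z_\ell)\big)\,.
\end{equation}
These functions are bounded by $1$. They are continuous, by dominated convergence and the compactness of $D$. Let $\rho$ be a standard mollifier supported in $D$, and put
\[
w_\ell(z_{<\ell};y)=\int v_\ell(z_{<\ell};y+a)\rho(a)\,da\,,\qquad\text{so that}\qquad\|w_\ell(z_{<\ell};\cdot)\|_{C^3}\lesssim\eps^{-3}\,.
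\]
For any $z_\ell\in\R^k$ and $a\in D$, the point $z_\ell$ is a competitor in~\eqref{eq:bellman} at $y=z_\ell+a$. Averaging over $a$ gives
\begin{equation}\label{eq:super}
w_\ell(z_{<\ell};z_\ell)\ge\E\,w_{\ell+1}\big(z_{\le\ell};\,z_\ell+\Gamma_\ell(z_\ell)\big)\,.
\end{equation}

Now let $U_\ell=\bu_n(X_\ell)$. For $\ell\le N$, condition on $X_0,\ldots,X_\ell$, and take $x=X_\ell$ and $f=w_{\ell+1}(U_{\le\ell};\cdot)$. If $|U_\ell|\le R$, then~\eqref{eq:step} holds by Lemma~\ref{lem:step}. If $|U_\ell|>R$, it holds because $f$ is constant: for $\ell=N$ this is so by definition, and for $\ell<N$ the function $F$ vanishes on every continuation of $U_{\le\ell}$, so $f=0$. Combining~\eqref{eq:step} with~\eqref{eq:super},
\[
\E\,w_{\ell+1}(U_{\le\ell};U_{\ell+1})\le\E\,w_\ell(U_{<\ell};U_\ell)+O(\eps^{-3}\delta\gamma_n)\,.
\]
Summing over $\ell\le N$, we find that
\begin{equation}\label{eq:telescope}
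\E F(\bu_n)\le\E\,w_0(U_0)+o(1)=\E\,w_0(\bu_0)+o(1)\,.
\end{equation}
The last step holds although $w_0$ depends on $n$, because weak convergence is uniform over functions with a common bound and Lipschitz constant~\cite[Theorem 11.3.3]{Dud}.

Finally we follow the maximizers in~\eqref{eq:bellman}. Choose $a\in D$ with $\E\,v_0(\bu_0+a)\ge\E\,w_0(\bu_0)$, and set $S_0=\bu_0+a$ and $S_{\ell+1}=S_\ell+\Gamma_\ell(Z_\ell)$. Here, for $\ell\le N$, we let $Z_\ell\in S_\ell+D$ attain the maximum defining $v_\ell(Z_{<\ell};S_\ell)$ to within $\delta^2$. Taking for $Z_\ell-S_\ell$ the first suitable term of a fixed dense sequence in $D$ makes this choice measurable. For $\ell>N$, let $Z_\ell=S_\ell$. Then $Z$ is an $\eps$-Euler scheme, and
\[
\E\,v_{\ell+1}(Z_{\le\ell};S_{\ell+1})\ge\E\,v_\ell(Z_{<\ell};S_\ell)-\delta^2\qquad\text{for }\ell\le N\,.
\]
Summing gives $\E F(Z)\ge\E\,w_0(\bu_0)-(N+1)\delta^2$. Together with~\eqref{eq:telescope}, this is the claim.
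\end{proof}

\subsection{Conclusion in case (a)}
Let $\bar\bu$ solve~\eqref{eq:sde} with the bounded Lipschitz coefficients $\bh_R,\sigma_R$ and with the same $\bu_0$ and $\bB$. By It\^o's existence and uniqueness theorem, $\bar\bu$ exists and agrees with $\bu$ until the first time their norm is at least $R$. Thus $F(\bar\bu)=F(\bu)$.

Let $Z$ be any $\eps$-Euler scheme. By~\eqref{eq:euler}, the difference $Z_\ell-\bar\bu_{\ell\delta}$ is within $\eps$ of
\[
\int_0^{\ell\delta}\big(\bh_R(Z_{\lfloor s/\delta\rfloor})-\bh_R(\bar\bu_s)\big)\,ds+\int_0^{\ell\delta}\big(\sigma_R(Z_{\lfloor s/\delta\rfloor})-\sigma_R(\bar\bu_s)\big)\,d\bB_s\,.
\]
Since the coefficients are bounded, $e_\ell=\E\max_{j\le\ell}|Z_j-\bar\bu_{j\delta}|^2$ is finite and $\E|\bar\bu_s-\bar\bu_{\delta\lfloor s/\delta\rfloor}|^2\lesssim\delta$. The inequalities of Cauchy--Schwarz and Doob give
\[
e_\ell\lesssim\eps^2+\delta\sum_{j<\ell}(e_j+\delta)\qquad\text{for }\ell\le N\,,
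\]
so $e_N\lesssim\eps^2+\delta$ by Gronwall's inequality. The piecewise linear path through $(\bar\bu_{\ell\delta})$ tends to $\bar\bu$ uniformly on $[0,T]$, and $F$ is bounded and $1$-Lipschitz. Lemma~\ref{lem:path} therefore yields
\[
\limsup_{n\to\infty}\E F(\bu_n)\le\E F(\bar\bu)+O(\eps)=\E F(\bu)+O(\eps)\,.
\]
Letting $\eps\to0$ proves~\eqref{eq:goal}. \qed

\section{Proofs without a Lipschitz square root}\label{sec:weak}

Lemmas~\ref{lem:step} and~\ref{lem:path} use only the continuity of $\bh$ and $\bS$. In case (b), then, the one thing left to check is that perturbed Euler schemes converge to $\bu$. This no longer involves SGD, and follows from the classical compactness argument for weak existence. We use two standard facts about equations with continuous coefficients.
\begin{enumerate}
\item[(i)] A weak solution exists up to explosion from every initial law. (See~\cite[Theorem IV.2.3]{IW} for compactly supported laws, and take mixtures.)
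\item[(ii)] Suppose that the coefficients are bounded, with generator $G$. A law on continuous paths under which $M^f_t(\omega)=f(\omega_t)-\int_0^tGf(\omega_s)\,ds$ is a martingale for all $f\in C^2_c(\R^k)$ is the law of a weak solution~\cite[Section 5.4.B]{KS}.
\end{enumerate}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main} in case (b)}}]
If $\eps_n\to0$ slowly enough, Lemma~\ref{lem:path} gives $\eps_n$-Euler schemes $Z^n$ with $\E F(\bu_n)\le\E F(Z^n)+o(1)$. Let
\[
I^n_t=\bu_0+\int_0^t\bh_R(Z^n_{\lfloor s/\delta\rfloor})\,ds+\int_0^t\sigma_R(Z^n_{\lfloor s/\delta\rfloor})\,d\bB_s\,.
\]
The integrands are bounded, so $\E|I^n_t-I^n_s|^4\lesssim|t-s|^2$ for $|t-s|\le1$, and $(I^n)$ is tight by Kolmogorov's criterion. Since $|Z^n_\ell-I^n_{\ell\delta}|\le\eps_n$, it follows that $Z^n_{\lfloor t/\delta\rfloor}-I^n_t\to0$ in probability, locally uniformly in $t$, and that $\E F(Z^n)-\E F(I^n)\to0$. It thus suffices to show $\E F(I)=\E F(\bu)$ for every weak limit point $I$.

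Let $G=\langle\bh_R,\nabla\rangle+\frac12\langle\sigma_R^2,\nabla^2\rangle$. By It\^o's formula and the uniform continuity of the coefficients, $M^f_t(I^n)$ differs from a martingale by $o(1)$ in $L^1$. As $M^f_t$ is bounded and continuous on path space, $M^f(I)$ is a martingale. By (ii), $I$ solves~\eqref{eq:sde} up to the time $\tau=T\wedge\inf\{t:|I_t|\ge R\}$. Continue it after $\tau$ by a solution from (i), started at $I_\tau$ and conditionally independent of the past. The result $I'$ is a weak solution of~\eqref{eq:sde} up to explosion, so by (b) it has the law of $\bu$. Finally $F(I)=F(I')$, since the two paths agree on $[0,T]$ if $\tau=T$, and $F$ vanishes on both otherwise.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{prop:example}}}]
The map $u\mapsto|u|^{1/2}u$ is $C^1$, with derivative $\sigma(u)=|u|^{1/2}(I+\frac12uu^T/|u|^2)$ and $\sigma(0)=0$. Hence $\Phi=0$ and $\nabla H=\delta_n^{-1/2}(\sigma(u)Y',0)$. Since $\bu_n$ is linear, Definition~\ref{def:loc} holds, and~\eqref{eq:close} holds exactly with $\bh=0$ and $\bS=\sigma^2$. This $\bS$ is Lipschitz, being $1$-homogeneous and smooth away from $0$.

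Start~\eqref{eq:sde} at a point $z\ne0$, and let $q_t=\frac{16}{9}|\bu_t|$. Until $q$ reaches $0$ or $\infty$, It\^o's formula gives $dq=\frac83\,dt+2\sqrt q\,d\beta$ for a Brownian motion $\beta$. So $q$ is a squared Bessel process of dimension $\frac83$. Such a process reaches neither $0$ nor $\infty$, and for $\lambda\ge0$ it satisfies
\[
\E e^{-\lambda q_1}=(1+2\lambda)^{-4/3}e^{-\lambda q_0/(1+2\lambda)}\,;
\]
see~\cite[Section XI.1]{RY}. As $\sigma$ is smooth away from $0$, the solution from $z$ is global and unique in law, and case (b) of Theorem~\ref{thm:main} applies to it. Consequently, if $\bu_n(X_0)=z_n\ne0$ tends to $0$ slowly enough, then $\frac{16}{9}|\bu_n(1)|$ converges in law to a $\chi^2$ variable with $\frac83$ degrees of freedom. If instead $X_0=0$, the algorithm never moves. Use the first initialization for odd $n$ and the second for even $n$.
\end{proof}

\end{document}
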